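# When Does a von Mises Statistic Determine Its Kernel?

Claude

*Autonomous unpublished manuscript*

**Summary.** The law of the double Kiefer integral which approximates a degenerate von Mises statistic depends only on the eigenvalues of the kernel and on a drift constant. We ask how much more the statistic itself retains. Suppose that the non-zero eigenvalues have multiplicity at most three and that their eigenfunctions have exponential moments. Then a single trajectory almost surely distinguishes the kernel from any given non-isomorphic square integrable degenerate kernel. This fails for every spectrum containing a multiplicity of four or more. As an application, centered random walks in $\mathbb R^d$ with exponential moments are determined up to isometry by their distances from the origin if and only if $d\le 3$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a law $F$ on a standard Borel space. By a *kernel* we mean a symmetric measurable function $h$, taken together with $F$, such that

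$$\|h\|_2=(Eh^2(X_1,X_2))^{1/2}+(Eh^2(X_1,X_1))^{1/2}<\infty$$

and $\int h(x,y)\,dF(y)=0$ for almost all $x$. Its von Mises statistic and its $U$-statistic are

$$V_n(h)=\sum_{a,b\le n}h(X_a,X_b),\qquad U_n(h)=\sum_{1\le a\ne b\le n}h(X_a,X_b).\tag{1.1}$$

Let $\lambda_1,\lambda_2,\dots$ be the distinct non-zero eigenvalues of $h$ as an operator on $L^2(F)$, and let $m_1,m_2,\dots$ be their multiplicities. We call these data the *spectrum*. Collect orthonormal eigenfunctions for $\lambda_j$ in an $\mathbb R^{m_j}$-valued function $\phi_j$, so that

$$h(x,y)=\sum_j\lambda_j\langle\phi_j(x),\phi_j(y)\rangle\quad\text{in }L^2(F\times F).\tag{1.2}$$

Dehling, Denker and Philipp [5] approximated $V_n(h)$ by a double integral with respect to a Kiefer process. The error is $o(n)$ in probability, and under further hypotheses it is almost surely $O(n^{1-\varepsilon})$. Their integral has the law of the process

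$$W_t=ct+\sum_j\lambda_j(|B_j(t)|^2-m_jt),\qquad c=Eh(X_1,X_1),\tag{1.3}$$

where the $B_j$ are independent standard Brownian motions in $\mathbb R^{m_j}$. The eigenfunctions have disappeared from (1.3). We ask whether they have also disappeared from the sequence $\{V_n(h)\}$, or whether one trajectory of this sequence still determines the kernel.

A relabelling of the sample space can never be detected. We therefore call two kernels $(h,F)$ and $(h',F')$ *isomorphic* if the arrays $\{h(X_a,X_b),a<b\}$ and $\{h'(X'_a,X'_b),a<b\}$ have the same law. Primes will mark objects belonging to the second kernel.

The answer depends on the multiplicities.

**Theorem 1.** *Let $h$ be a kernel such that for every $j$*

$$m_j\le 3\tag{1.4}$$

*and*

$$E\exp(\varepsilon_j|\phi_j(X_1)|)<\infty\quad\text{for some }\varepsilon_j>0.\tag{1.5}$$

*Let $h'$ be any kernel not isomorphic to $h$. Then the laws of $\{V_n(h),n\ge1\}$ and $\{V_n(h'),n\ge1\}$ are mutually singular. Moreover, the two sequences cannot be defined on one probability space in such a way that*

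$$n^{-1/2}(V_n(h)-V_n(h'))\to0\quad\text{in probability.}\tag{1.6}$$

*Both statements also hold for $U_n$.*

Every bounded kernel satisfies (1.5). Neither (1.4) nor (1.5) is required of $h'$.

Call two random vectors *congruent* if an orthogonal map carries the law of one to the law of the other. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^3$. Independently of $\Theta$, let $Z$ be uniform on $[-1,1]$ and let $Z'$ have density $\frac12(\sqrt2-|t|)^+$. Put

$$\xi=(Z,\Theta),\qquad \xi'=(Z',(\sqrt2-|Z'|)\Theta).\tag{1.7}$$

These vectors lie on a cylinder and on a double cone in $\mathbb R^4$.

**Theorem 2.** (a) *The vectors (1.7) are not congruent. Yet if $S_n$ and $S'_n$ are random walks from the origin with these steps, then $\{|S_n|,n\ge1\}$ and $\{|S'_n|,n\ge1\}$ have the same law.*

(b) *Let a spectrum be given with $\sum m_j\lambda_j^2<\infty$ and $m_j\ge4$ for some $j$. Then there are non-isomorphic kernels $h,h'$ with this spectrum and with bounded $\phi_j,\phi_j'$ such that $\{V_n(h),n\ge1\}$ and $\{V_n(h'),n\ge1\}$ have the same law.*

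**Corollary 1.** *Fix a spectrum. Among the kernels with this spectrum which satisfy (1.5), the law of $\{V_n(h)\}$ always determines $h$ up to isomorphism if and only if all multiplicities are at most three.*

**Corollary 2.** *Let $d\le3$, and consider two random walks from the origin of $\mathbb R^d$ whose steps are centered and have an exponential moment. Either the steps are congruent, or the laws of $\{|S_n|\}$ and $\{|S'_n|\}$ are mutually singular. For each $d\ge4$ this is false.*

The bound (1.4) cannot be raised for $U$-statistics either, though a different example is used.

**Theorem 3.** *There are two bounded non-isomorphic kernels, each with exactly two non-zero eigenvalues, both of multiplicity four, for which $\{(U_n,V_n),n\ge1\}$ has the same law.*

I know of no earlier treatment of this question. The limits in [5] and in later work such as [1, 4] involve only the spectrum. Conversely, the spectrum can be read from a path of (1.3) by taking iterated brackets. This idea is due to Yor [12], and we use it in Lemma 2.3. Vershik [10] and Borgs, Chayes and Lovász [3] show that the law of the whole array determines a kernel up to measure preserving maps, which explains our definition of isomorphism. In Theorem 1 only one number is recorded for each new row of the array. Inverse problems for walks on the line, with other data, are studied in [8] and in [13].

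We reduce Theorem 1 to a problem of scenery reconstruction (see [2], and [7] for Brownian motion on tori) and solve that problem using algebras of polynomials. These resemble the Laplacian algebras of Mendes and Radeschi [9]. However, closure under the Laplacian is not available here, because a Brownian path reveals brackets but not drifts. Theorem 3 rests on inequivalent Clifford systems, which Ferus, Karcher and Münzner [6] used to construct non-congruent isoparametric hypersurfaces.

Section 2 reduces the problem to finitely many eigenspaces. The reconstruction theorem is proved in Sect. 3, Theorem 1 in Sect. 4, and Theorems 2 and 3 in Sect. 5. Sections 6 and 7 contain an extension and some examples.

## 2. Preliminaries

Below, $k$ is any integer not exceeding the number of eigenvalues $\lambda_j$. We write

$$H=H_1\oplus\dots\oplus H_k,\qquad H_j=\mathbb R^{m_j},\qquad \Phi_k=(\phi_1,\dots,\phi_k).$$

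A *block isometry* between two such sums is a linear isometry which maps the $j$-th block onto the $j$-th block for each $j$.

We shall repeatedly use the following fact. If Borel images of two random elements of standard Borel spaces have the same law, then the elements can be defined on one probability space so that these images coincide.

**Lemma 2.1.** *Two kernels are isomorphic if and only if they have the same spectrum and, for each $k$, some block isometry carries the law of $\Phi_k(X_1)$ to that of $\Phi'_k(X'_1)$.*

*Proof.* Under the stated condition the arrays formed from the partial sums of (1.2) have the same law. Passing to the limit proves sufficiency.

For the converse put $h_1=h$ and $h_{r+1}(x,y)=\int h_r(x,z)h(z,y)\,dF(z)$. By the strong law, for all $a,b$, including $a=b$,

$$h_{r+1}(X_a,X_b)=\lim_n n^{-1}\sum_{l\le n,\ l\ne a,b}h_r(X_a,X_l)h(X_l,X_b)\quad\text{a.s.}$$

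Hence the numbers $h_r(X_a,X_b)$, $r\ge2$, are functions of the array. They are the moments of the compactly supported finite signed measure

$$\sum_j\lambda_j^2\langle\phi_j(X_a),\phi_j(X_b)\rangle\,\delta_{\lambda_j}.$$

Realize the two arrays so that they coincide. Then these measures coincide too. Taking expectations for $a=b$ shows that the spectra agree. Since all the inner products agree, almost surely some block isometry maps $\Phi_k(X_a)$ to $\Phi'_k(X'_a)$ for every $a$. Now choose a sample point at which both empirical distributions converge weakly to the underlying laws. □

For $y\in L^2(F)$ put $\chi(s,y)=\int e^{isy}dF$. This function is Lipschitz in $y$ with constant $|s|$. With the Brownian motions of (1.3), define the $L^2(F)$-valued processes

$$Y_t=\sum_j\lambda_j\langle B_j(t),\phi_j\rangle,\qquad Y_t^{(k)}=\sum_{j\le k}\lambda_j\langle B_j(t),\phi_j\rangle .$$

**Lemma 2.2.** *Suppose that the laws of $\{V_n(h)\}$ and $\{V_n(h')\}$ are not mutually singular, or that (1.6) holds for some joint realization. Then $\{(W_t,\chi(s,Y_t)),\ t>0,\ s\in\mathbb R\}$ has the same finite-dimensional distributions for both kernels.*

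*Proof.* Put $l=[nt]$, $q=[\sqrt n]$ and

$$Y_{n,t}=n^{-1/2}\sum_{a\le l}h(X_a,\cdot),\qquad \chi_n(s,t)=\frac1q\sum_{m=l+1}^{l+q}\exp\Big(is\,\frac{V_m-V_{m-1}}{2\sqrt n}\Big).$$

For $l<m\le l+q$ we have

$$\frac{V_m-V_{m-1}}{2\sqrt n}-Y_{n,t}(X_m)=n^{-1/2}\Big(\sum_{l<a<m}h(X_a,X_m)+\tfrac12h(X_m,X_m)\Big).$$

By degeneracy the terms of the last sum are orthogonal. Given $X_1,\dots,X_l$, the variables $\exp(isY_{n,t}(X_m))$ are independent with mean $\chi(s,Y_{n,t})$. Therefore

$$E|\chi_n(s,t)-\chi(s,Y_{n,t})|\le |s|\,n^{-1/2}(\sqrt q+1)\|h\|_2+q^{-1/2}\to0 .$$

The finite-dimensional distributions of $(V_{[nt]}/n,Y_{n,t})$ converge to those of $(W_t,Y_t)$. Indeed, the diagonal terms contribute $ct$ by the law of large numbers. If (1.2) is a finite sum, the rest follows from the multivariate central limit theorem and the law of large numbers. In general, discarding the terms $j>k$ changes $U_{[nt]}/n$, $Y_{n,t}$, $W_t$ and $Y_t$ by at most $(2t^2+t)\sum_{j>k}m_j\lambda_j^2$ in mean square. Thus

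$$(V_{[nt]}/n,\ \chi_n(s,t))\to(W_t,\ \chi(s,Y_t))\tag{2.1}$$

in distribution, jointly for finitely many $(s,t)$. Under (1.6), the left sides of (2.1) for the two kernels differ by a quantity tending to zero in probability, and the lemma follows.

Suppose instead that the laws $P,P'$ of the two sequences are not singular. Let $\mathscr T_n$ be generated by the coordinates of index at least $n$, and let $\mathscr T=\bigcap\mathscr T_n$. By the Hewitt–Savage law both measures are trivial on $\mathscr T$, so they agree there. Put $Q=P+P'$ and $D=d(P-P')/dQ$. The reverse martingale theorem gives

$$E_Q(D\mid\mathscr T_n)\to E_Q(D\mid\mathscr T)=0\quad\text{in }L^1(Q).$$

Hence the total variation distance between $P$ and $P'$ on $\mathscr T_n$ tends to zero. The left side of (2.1) is $\mathscr T_{[nt]}$-measurable, so the limits again agree. □

**Lemma 2.3.** *Under the hypothesis of Lemma 2.2 the two spectra coincide. For every $k$,*

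$$\{(|B_1(t)|,\dots,|B_k(t)|,\chi(s,Y_t^{(k)})),\ t>0,\ s\in\mathbb R\}\tag{2.2}$$

*has the same finite-dimensional distributions for both kernels.*

*Proof.* Realize both families of Brownian motions so that the continuous processes of Lemma 2.2 coincide. For $r\ge2$ let $Q_r=\sum_j\lambda_j^r|B_j|^2$. These are continuous semimartingales, and

$$[W,W]_t=4\int_0^tQ_2\,ds,\qquad [W,Q_r]_t=4\int_0^tQ_{r+1}\,ds .$$

Brackets are limits in probability of sums of products of increments, so they do not depend on the filtration. By induction $Q_r=Q'_r$ for all $r$. Hence the measure $\sum_j\lambda_j^2|B_j(t)|^2\delta_{\lambda_j}$ is the same for both kernels. So the eigenvalues agree and, with a common numbering, $|B_j|=|B'_j|$. Taking second moments gives $m_j=m'_j$.

Fix finitely many times $t_a$ and let

$$A_\varepsilon=\Big\{\sum_{j>k}\lambda_j^2|B_j(t_a)|^2<\varepsilon^2\text{ for all }a\Big\}.$$

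This event has positive probability and is independent of $(B_j)_{j\le k}$. It can equally be written in terms of the $B'_j$, $j>k$, so it is also independent of $(B'_j)_{j\le k}$. Conditioning on it therefore changes the law of (2.2) for neither kernel. But on $A_\varepsilon$ the two versions of $\chi(s,Y^{(k)}_{t_a})$ differ by at most $2|s|\varepsilon$. Let $\varepsilon\to0$. □

## 3. Polynomials of Brownian Motion

**Theorem 4.** *Let $B=(B_1,\dots,B_k)$ be standard Brownian motion in $H$, where all $m_j\le3$. Let $f_p,f'_p$, $p\ge1$, be polynomials on $H$. Suppose that the processes*

$$(|B_1|,\dots,|B_k|,f_1(B),f_2(B),\dots)\quad\text{and}\quad(|B_1|,\dots,|B_k|,f'_1(B),f'_2(B),\dots)$$

*have the same law. Then there is a block isometry $R$ with $f_p=f'_p\circ R$ for all $p$.*

The proof has three parts. Lemma 3.1 treats the case in which the gradients of the observable polynomials span each block. Lemma 3.2 shows that any failure to span comes from a rotational symmetry. Finally, the law of $B(1)$ is used to align the symmetries of the two families.

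Write $x=(x_1,\dots,x_k)$, let $\nabla_j$ be the gradient in $x_j$, and put

$$\Gamma_j(u,v)=\langle\nabla_ju,\nabla_jv\rangle,\qquad \Gamma=\sum_j\Gamma_j,\qquad N_ju=\langle x_j,\nabla_ju\rangle .$$

Let $H'$ be a second space with the same block dimensions. A *matching* is an algebra $\mathscr P$ of pairs $(u,u')$ of polynomials on $H$ and $H'$ which contains $(1,1)$ and all $(|x_j|^2,|x'_j|^2)$, and which is closed under every $\Gamma_j$. All operations act componentwise. Points $x,x'$ are *matched* if $u(x)=u'(x')$ for all $(u,u')\in\mathscr P$.

**Lemma 3.1.** *Suppose that all blocks have dimension at most three, or that $k=1$. Let $x,x'$ be matched. Suppose that for each $j$ we have $x_j\ne0$ and the vectors $\nabla_ju(x)$, $(u,u')\in\mathscr P$, span $H_j$. Then there is a block isometry $R$ with $Rx=x'$ and $u=u'\circ R$ for all $(u,u')\in\mathscr P$.*

*Proof.* The conditions on $x$ define an open set $\Omega\subset H$. Let $y\in\Omega$ be matched with $y'$. Since the values of $\Gamma_j$ agree at these points, there is a unique block isometry $R=R(y,y')$ with

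$$R\,\nabla_ju(y)=\nabla_ju'(y')\quad\text{for all }j\text{ and all }(u,u')\in\mathscr P.\tag{3.1}$$

Taking $u=|x_j|^2$ gives $Ry=y'$.

Fix $i,j$. Denoting pairs by their first members, define a trilinear form on $\mathscr P$ by

$$\delta(u,v,w)=D^2u[\nabla_iv,\nabla_jw](y)-D^2u'[\nabla_iv',\nabla_jw'](y').$$

The identities

$$\begin{aligned}\Gamma_i(v,\Gamma_j(u,w))&=D^2u[\nabla_iv,\nabla_jw]+D^2w[\nabla_iv,\nabla_ju],\\ \Gamma_j(w,\Gamma_i(u,v))&=D^2u[\nabla_iv,\nabla_jw]+D^2v[\nabla_iu,\nabla_jw]\end{aligned}$$

show that $\delta(u,v,w)=-\delta(w,v,u)=-\delta(v,u,w)$. Thus $\delta$ is alternating. It vanishes if $\nabla_jw(y)=0$, by (3.1). It also vanishes if $u=|x_j|^2$, for then $D^2u[\nabla_iv,\nabla_jw]$ is $2\Gamma_j(v,w)$ when $i=j$ and $0$ otherwise. Hence $\delta$ factors through an alternating trilinear form on $H_j/\mathbb Ry_j$. If $m_j\le3$ this space has dimension at most two, so $\delta=0$. If $k=1$, then $\delta$ is also symmetric in $v,w$, and again $\delta=0$.

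Now move $y,y'$ by the equations $\dot y=\nabla_iv(y)$, $\dot y'=\nabla_iv'(y')$. The function $u(y(t))-u'(y'(t))$ is analytic. Its derivatives at $0$ are obtained by repeatedly applying $\Gamma_i(v,\cdot)$, so they all vanish. The points therefore remain matched. For small $t$, differentiate (3.1) and take the inner product with $R\nabla_jw=\nabla_jw'$. This gives

$$\langle\dot R\,\nabla_ju,\nabla_jw'\rangle=-\delta(u,v,w)=0 .$$

So $R$ is constant along the motion.

Choose vector fields of the form $\nabla_iv$ whose values at $x$ are a basis of $H$. By the inverse function theorem, following them in succession for short times reaches every point $y$ near $x$. Each such $y$ is matched with $R(x,x')y$. Thus $u=u'\circ R(x,x')$ on an open set, and hence everywhere. □

Next let $\mathscr A$ be an algebra of polynomials on $H$ which contains $1$ and all $|x_j|^2$ and is closed under every $\Gamma_j$. Put

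$$r_j=\max_x\dim\{\nabla_ju(x):u\in\mathscr A\}.$$

Call $x$ *regular* if all $x_j\neq0$ and all these maxima are attained at $x$. Almost every point is regular. If $r_j=1<m_j$, then $\nabla_ju$ is parallel to $x_j$, so every $u\in\mathscr A$ depends on $x_j$ only through $|x_j|$. We then call the block *radial*.

**Lemma 3.2.** *Let all $m_i\le3$, and let $m_j=3$, $r_j=2$. Then exactly one of the following holds.*

(i) *There is a unit vector $a\in H_j$ such that every $u\in\mathscr A$ depends on $x_j$ only through $|x_j|$ and $\langle a,x_j\rangle$.*

(ii) *There are an index $i\neq j$, with $m_i=3$ and $r_i=2$, and a linear isometry $J:H_i\to H_j$ such that every $u\in\mathscr A$ depends on $(x_i,x_j)$ only through $|x_i|$, $|x_j|$ and $\langle Jx_i,x_j\rangle$.*

*In case* (ii) *the index $i$ is unique.*

In case (i) we call the block *axial*. In case (ii) we say that $i$ and $j$ are *linked*.

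*Proof.* Since $N_iu=\frac12\Gamma_i(|x_i|^2,u)\in\mathscr A$, the algebra is spanned by polynomials homogeneous in each block. We may therefore work on the product of the unit spheres $\mathbb S_i\subset H_i$. Let $\tilde\nabla_i$ be the gradient along $\mathbb S_i$. Then

$$|\tilde\nabla_iu|^2=\Gamma_i(u,u)-(N_iu)^2$$

is again the restriction of an element of $\mathscr A$. In this proof write $x$ for $x_j$ and $y$ for the remaining variables.

*Step 1. For fixed $y$ there is an axis of symmetry.* This is an elementary case of the theory of transnormal functions (cf. [11]).

Choose $u\in\mathscr A$ and $y$ such that $u(\cdot,y)$ is not constant on $\mathbb S_j$. Since $r_j=2$, the vectors $\tilde\nabla_jv$, $v\in\mathscr A$, are collinear at each point. So near a point where $\tilde\nabla_ju\ne0$, every $v$ is constant on the level curves of $u$. This applies to $|\tilde\nabla_ju|^2$. Hence $u$ is locally a function of the signed distance from a level curve $\gamma$.

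Parametrize $\gamma$ by arc length, with unit normal $\nu$ and geodesic curvature $\kappa$. Then

$$u(\gamma(s)\cos t+\nu(s)\sin t,\ y)=\psi(t)$$

for small $s,t$, where $\psi$ is a non-constant trigonometric polynomial. By analyticity this holds for all $t$.

In the coordinates $(s,t)$ the metric is $dt^2+\rho^2ds^2$, with $\rho=\cos t-\kappa(s)\sin t$. Where $\rho\ne0$, the spherical Laplacian of $u$ equals $\ddot\psi+\dot\psi\,\partial_t\rho/\rho$. This is bounded, so $\dot\psi$ vanishes at $t=\operatorname{arccot}\kappa(s)$. As $\dot\psi$ has finitely many zeros in a period, $\kappa$ is constant.

The nearby level curves are thus arcs of circles with a common axis $a$. The infinitesimal rotation about $a$ annihilates each $v(\cdot,y)$ on an open set, and so on all of $\mathbb S_j$.

The line $\mathbb Ra$ is the kernel of the linear map which sends $b\in H_j$ to the function $\langle b\times x,\nabla_ju(x,y)\rangle$ on $\mathbb S_j$. Indeed, a second axis would make $u(\cdot,y)$ constant. So the unit vector $a=a(y)$ can be chosen analytic on an open set $\Omega$ of values of $y$ on which $u(\cdot,y)$ is non-constant. There

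$$v(x,y)=\psi_v(\tau,y),\qquad \tau=\langle a(y),x\rangle,\qquad v\in\mathscr A,$$

with $\psi_v$ polynomial in $\tau$ and analytic in $y$. Shrink $\Omega$ to a product of connected open sets on which, for each $i\ne j$, the differential $L_i$ of $a$ along $\mathbb S_i$ vanishes either everywhere or nowhere.

*Step 2. The motion of the axis.* Suppose $L_i\ne0$. Write $x=\tau a+\sqrt{1-\tau^2}\,e$, where $e\perp a$ is a unit vector. Since $L_i$ has its range in $a^\perp$,

$$\tilde\nabla_iv=\sqrt{1-\tau^2}\,(\partial_\tau\psi_v)\,L_i^*e+\tilde\nabla_i\psi_v .\tag{3.2}$$

By Step 1 the squared length of (3.2) does not depend on $e$.

Suppose that $|\tau|<1$ and $\partial_\tau\psi_v\ne0$. Comparing $e$ with $-e$ shows that $\tilde\nabla_i\psi_v$ is orthogonal to every $L_i^*e$. It follows that $|L_i^*e|=\mu(y)>0$ does not depend on $e$. Hence $L_i^*$ maps the plane $a^\perp$ injectively into the tangent space of $\mathbb S_i$. So $m_i=3$, this map is onto, and $\tilde\nabla_i\psi_v=0$.

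Applying this to $u$ and to $v+bu$ for suitable constants $b$, and using continuity, we get $\tilde\nabla_i\psi_v=0$ everywhere for every $v\in\mathscr A$. For $v=|\tilde\nabla_iu|^2$ we have $\psi_v=\mu^2(1-\tau^2)(\partial_\tau\psi_u)^2$. Therefore $\mu$ does not depend on $x_i$.

Thus $x_i\mapsto a$ multiplies all lengths by the constant $\mu$. Both spheres have curvature one, so $\mu=1$. Consequently $a=Jx_i$, where $J$ is a linear isometry depending smoothly on the other components of $y$.

Suppose that also $L_l\ne0$ for a third index $l$. Let $z$ be a unit tangent vector of $\mathbb S_l$. By what was just proved, applied to $l$, we have $|(\partial_zJ)x_i|=|\partial_za|=1$ for an open set of $x_i\in\mathbb S_i$. So $\partial_zJ$ is invertible. This is impossible, because $J^{-1}\partial_zJ$ is skew-symmetric of order three. Hence $J$ is constant.

*Step 3. Conclusion.* If all $L_i$ vanish, then $a$ is constant, and the infinitesimal rotation of $x_j$ about $a$ annihilates $\mathscr A$ on $\mathbb S_j\times\Omega$. Otherwise the same is true of the infinitesimal simultaneous rotations of $Jx_i$ and $x_j$. By homogeneity these polynomial identities hold on an open subset of $H$, hence on $H$. This gives (i) or (ii).

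Suppose both held, or (ii) held for two indices. Then at almost every point all $\nabla_ju$ would lie in two different planes, contradicting $r_j=2$. □

*Proof of Theorem 4.* Realize Brownian motions $B,B'$ with $|B_j|=|B'_j|$ and $f_p(B)=f'_p(B')$ for all $j,p$. Let $\mathscr P$ be the algebra of all pairs of polynomials such that almost surely $u(B(t))=u'(B'(t))$ for all $t$. Taking brackets shows that $\mathscr P$ is closed under $\Gamma$. Moreover,

$$2N_ju=\Gamma(|x_j|^2,u),\qquad 2\Gamma_j(u,v)=\Gamma(N_ju,v)+\Gamma(u,N_jv)-N_j\Gamma(u,v).$$

So $\mathscr P$ is a matching. Let $\mathscr A,\mathscr A'$ be its two projections. Since $\mathscr P$ has countable dimension, $B(1)$ and $B'(1)$ are almost surely matched. They are also almost surely regular. Comparing Gram matrices of gradients at these points gives $r_j=r'_j$.

*Reduction to a subspace.* Define a subspace $C=\bigoplus C_j$, with $\dim C_j=r_j$, and a group $\Sigma$ of block isometries as follows.

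| Block | Subspace | Factor of $\Sigma$ |
|---|---|---|
| $r_j=m_j$ | $C_j=H_j$ | trivial |
| radial | a line | $O(H_j)$ |
| axial | a plane containing $a$ | the stabilizer of $a$ in $O(H_j)$ |
| $i,j$ linked | a plane $C_i$, and $C_j=JC_i$ | $\{(O,JOJ^{-1}):O\in O(H_i)\}$ |

The elements of $\mathscr A$ are $\Sigma$-invariant, and every $\Sigma$-orbit meets $C$. The orthogonal reflection fixing $C$ belongs to $\Sigma$, so $\nabla u(x)\in C$ for $x\in C$. Define $C',\Sigma'$ in the same way from $\mathscr A'$.

The restriction of $\mathscr P$ is then a matching between $C$ and $C'$. Move a matched pair of regular points into $C$ and $C'$ by $\Sigma$ and $\Sigma'$. Lemma 3.1 yields a block isometry $R:C\to C'$ with

$$u=u'\circ R\ \text{ on }C,\qquad (u,u')\in\mathscr P.\tag{3.3}$$

Identify $C'$ with $C$ by $R$. Then $\mathscr A$ and $\mathscr A'$ have the same restriction $\mathscr A_0$.

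*The links agree.* On each plane $C_j$ with $(m_j,r_j)=(3,2)$ choose a polar angle $\theta_j$, and write $\partial_j=\partial/\partial\theta_j$. Since $r_j=2$, $\partial_j$ does not annihilate $\mathscr A_0$. So for two such indices, at most one of $\partial_i\pm\partial_j$ annihilates $\mathscr A_0$.

If $i,j$ are linked, one of them does. If they are not linked, some element of $\Sigma$ preserves $C$, reflects $C_j$ and fixes $C_i$ pointwise. It interchanges the two vector fields, so neither annihilates $\mathscr A_0$.

Hence $\mathscr A$ and $\mathscr A'$ have the same links and the same axial blocks. Orient linked planes so that the annihilating field is $\partial_i+\partial_j$. Then both $J$ and $J'$ preserve orientation.

*The axes can be made to agree.* Form a vector $\omega$ with one coordinate $\theta_j$ for each axial block and one coordinate $\theta_i-\theta_j$ for each link. Regard $\omega$ as a point of the torus $\mathbb T=(\mathbb R/\pi\mathbb Z)^q$. (If $q=0$ this step is void.) Let $\alpha\in\mathbb T$ be the value of $\omega$ at which each axial $x_j$ is parallel to its axis and each linked $x_j$ is parallel to $Jx_i$. Define $\alpha'$ likewise.

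Let $\beta$ be the law on $C$ whose blocks are independent and orthogonally invariant, the $j$-th having the norm distribution of $B_j(1)$. The angle between a fixed direction and a uniform direction in $\mathbb R^3$ has density $\frac12\sin\theta$ on $[0,\pi]$. Therefore, with

$$\sigma(\omega)=\prod_{l\le q}\tfrac\pi2|\sin\omega_l|,$$

the measure $\sigma(\omega-\alpha)\beta$ agrees with the law of $B(1)$ on $\Sigma$-invariant sets. The same holds for the primed objects. Consequently the elements of $\mathscr A_0$ have the same joint law under $\sigma(\omega-\alpha)\beta$ and under $\sigma(\omega-\alpha')\beta$.

Let $G$ be the compact group of block isometries of $C$ which fix every element of $\mathscr A_0$. Apply Lemma 3.1 to the matching $\{(u,u):u\in\mathscr A_0\}$. It shows that two regular points not separated by $\mathscr A_0$ lie in one $G$-orbit. Our two measures can thus be coupled so as to lie almost surely in the same orbit. Hence they have the same average over $G$.

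An element of $G$ cannot interchange $\partial_i+\partial_j$ and $\pm(\partial_i-\partial_j)$ for a link. So it has the same determinant on the two linked planes, and it acts on $\mathbb T$ by maps $\omega_l\mapsto\pm\omega_l+\text{const}$. Let $\nu,\nu'$ be the images of the Haar measure of $G$ on the orbits $G\alpha$ and $G\alpha'$. Since $\sigma$ is even in each variable, equality of the averages reads

$$\sigma*\nu=\sigma*\nu' .$$

The Fourier coefficients of $\frac\pi2|\sin\omega|$ on $\mathbb R/\pi\mathbb Z$ are $1/(1-4n^2)$, $n\in\mathbb Z$, and none of them is zero. Hence $\nu=\nu'$, and $\alpha'=g\alpha$ for some $g\in G$.

Replace $R$ by $Rg$. Then (3.3) still holds, $R$ carries axes to axes, and $RJ=\pm J'R$ on $C_i$ for each link. Extend $R$ to a block isometry of $H$ for which the last relation holds on $H_i$. Then $R\Sigma R^{-1}=\Sigma'$. For $(u,u')\in\mathscr P$, the polynomial $u-u'\circ R$ is $\Sigma$-invariant and vanishes on $C$, so it vanishes identically. □

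## 4. Proof of Theorem 1

Suppose that one of the two assertions about $V_n$ fails. We show that $h$ and $h'$ are isomorphic. By Lemma 2.3 they have the same spectrum. Fix $k$ and put

$$\eta=(\lambda_1\phi_1(X_1),\dots,\lambda_k\phi_k(X_1))\in H.$$

Then $\chi(\cdot,Y_t^{(k)})$ is the characteristic function of $\langle b,\eta\rangle$ for the value $b=(B_1(t),\dots,B_k(t))$.

By (1.5), $\eta$ has moments of all orders. The finiteness and the values of moments are Borel functions of a characteristic function at rational arguments. So Lemma 2.3 shows that $\langle b,\eta'\rangle$ has moments of all orders for almost every $b$. Choosing a basis of such vectors $b$, we see that the same is true of $\eta'$.

By Lemma 2.3 again, the polynomials

$$f_p(b)=E\langle b,\eta\rangle^p,\qquad f'_p(b)=E\langle b,\eta'\rangle^p\tag{4.1}$$

satisfy the hypothesis of Theorem 4. Hence, for some block isometry $R$, the vectors $R\eta$ and $\eta'$ have the same moments. By (1.5) they have the same law. Dividing the $j$-th block by $\lambda_j$, we find that $R\Phi_k(X_1)$ and $\Phi'_k(X'_1)$ have the same law. As $k$ was arbitrary, Lemma 2.1 shows that the kernels are isomorphic.

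For $U_n$, attach an independent uniform label to each observation, and redefine the kernel to be zero on the diagonal of the enlarged space. The new kernel is isomorphic to the old one and has the same eigenvalues and eigenfunctions. Its von Mises statistic is almost surely $U_n(h)$. □

## 5. Proof of Theorems 2 and 3

We first express the radial law of certain walks in $\mathbb R^4$ by means of a planar projection.

**Lemma 5.1.** *Let $\xi=(Z,L\Theta)$, where $(Z,L)$ is bounded and independent of $\Theta$, and $L\ge0$. Suppose that the law of $\zeta=(Z,L\Theta_1)$ is invariant under rotation of the plane by a right angle. Let $S_n$ and $T_n$ be the walks with steps $\xi$ and $\zeta$. Then for every polynomial $\Psi$,*

$$E\Psi(|S_1|^2,\dots,|S_n|^2)=E\Big(\Psi+\sum_{l\le n}\langle T_l,T_n\rangle\,\partial_l\Psi\Big),\tag{5.1}$$

*where on the right $\Psi$ and its partial derivatives are evaluated at $(|T_1|^2,\dots,|T_n|^2)$.*

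*Proof.* We use the classical formula for spherical means in $\mathbb R^3$. Let $g$ be an even polynomial, $y\in\mathbb R^3$, $\rho=|y|$ and $b>0$. Since $\Theta_1$ is uniform on $[-1,1]$ and $sg(s)$ is odd,

$$\rho\,Eg(|y+b\Theta|)=\frac1{2b}\int_{|\rho-b|}^{\rho+b}sg(s)\,ds=E\big[(\rho+b\Theta_1)\,g(\rho+b\Theta_1)\big].$$

For a polynomial $u$ on $\mathbb R^2$ which is even in its second variable, put $\bar u(x)=u(x_0,|y|)$, where $x=(x_0,y)\in\mathbb R\times\mathbb R^3$. With $z=(z_1,z_2)=(x_0,|y|)$ we obtain

$$z_2\,E\bar u(x+\xi)=E\big[(z_2+\zeta_2)\,u(z+\zeta)\big].$$

The function $E\bar u(\cdot+\xi)$ is again of the form $\bar v$, and so is its product with any polynomial in $|x|^2$. We may therefore iterate. First for monomials $\Psi$, and then by linearity for all polynomials, this gives

$$z_2\,E\Psi\big((|x+S_l|^2)_{l\le n}\big)=E\big[(z_2+T_{n,2})\,\Psi\big((|z+T_l|^2)_{l\le n}\big)\big].$$

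Take $z_1=0$ and differentiate in $z_2$ at $0+$. The left side of (5.1) is then seen to equal

$$E\Big(\Psi+2\sum_{l\le n}T_{l,2}T_{n,2}\,\partial_l\Psi\Big).$$

By the assumed symmetry, the second coordinates may be replaced by the first. Averaging the two expressions gives (5.1). □

*Proof of Theorem 2.* (a) For the first vector in (1.7), $\zeta$ is uniform on the square $[-1,1]^2$. For the second it is uniform on $\{|z_1|+|z_2|\le\sqrt2\}$, which is the same square turned by $45^\circ$. The right side of (5.1) does not change when the planar walk is rotated. So the bounded vectors $(|S_l|^2)_{l\le n}$ and $(|S'_l|^2)_{l\le n}$ have the same moments, and hence the same law.

In the support of $\xi$ the points of maximal norm form two 2-spheres. In the support of $\xi'$ they form one 2-sphere and the two isolated points $(\pm\sqrt2,0)$. So the vectors are not congruent.

(b) Both $\xi$ and $\xi'$ are centered with covariance $\frac13I$. Number the eigenvalues so that $m_1\ge4$. Let $\mu_1,\mu_2,\dots$ list the spectrum with multiplicities, omitting four copies of $\lambda_1$.

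On $\{-1,1\}^{\mathbb N}$ with the fair product measure, let $h_0$ be the kernel which equals $\sum_l\mu_l\epsilon_l\tilde\epsilon_l$ almost everywhere and vanishes on the diagonal. Use the function

$$3\lambda_1\langle x,\tilde x\rangle+h_0(\epsilon,\tilde\epsilon)$$

once with observations distributed as $(\xi,\epsilon)$ and once with $(\xi',\epsilon)$, the components being independent. Both kernels have the prescribed spectrum and bounded eigenfunctions. Their von Mises statistics are $3\lambda_1|S_n|^2+V_n(h_0)$ and $3\lambda_1|S'_n|^2+V_n(h_0)$. By (a) and independence these sequences have the same law.

The vector $\phi_1$ consists of $\sqrt3\,\xi$, respectively $\sqrt3\,\xi'$, and $m_1-4$ independent signs. The set of points of maximal norm in its support has isolated points in the second case only. By Lemma 2.1 the kernels are not isomorphic. □

Corollary 1 is now immediate. For Corollary 2 take the kernel $\langle x,y\rangle$, for which $V_n=|S_n|^2$. Its rank is at most $d$. In orthonormal coordinates diagonalizing the covariance, the step is $(\sqrt{\lambda_j}\,\phi_j)_j$, completed by zeros. So by Lemma 2.1 two such kernels are isomorphic exactly when the steps are congruent. For $d\le3$ apply Theorem 1. For $d\ge4$ embed (1.7) in $\mathbb R^d$.

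*Proof of Theorem 3.* Identify $\mathbb R^8$ with the pairs $(z,w)$ of quaternions. Let $P_1(z,w)=(z,-w)$, and let $P_2,\dots,P_5$ be the maps $(z,w)\mapsto(\bar pw,pz)$ for $p=1,\mathbf i,\mathbf j,\mathbf k$. These are symmetric, pairwise anticommuting involutions, and

$$P_1P_2P_3P_4P_5=I.\tag{5.2}$$

Their fixed spaces have dimension four, and any two of them meet only at $0$.

Choose distinct positive $p_1,\dots,p_5$ with sum one. With probability $p_l$, let $\xi$ be uniform on the unit sphere of the fixed space of $P_l$. Define $\xi'$ in the same way from $P'_l=-P_l$. Take the kernel $\langle x,y\rangle$ on the unit sphere with these two laws. Then $V_n=|S_n|^2$ and $U_n=V_n-n$.

The covariances are $\frac18(I\pm\sum p_lP_l)$. Since $\sum p_lP_l$ has trace zero and square $(\sum p_l^2)I$, both kernels have the eigenvalues $\frac18\big(1\pm(\sum p_l^2)^{1/2}\big)$, each of multiplicity four.

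Put $P_0=I$ and $\Pi(x)=(\langle P_ax,x\rangle)_{0\le a\le5}$. Then

$$\Pi(x+\xi)=\Pi(x)+\Pi(\xi)+2(\langle P_ax,\xi\rangle)_{0\le a\le5}.$$

Condition on $\xi$ lying in the $l$-th sphere. Then $\Pi(\xi)$ has entries $1$ at $a=0,l$ and $0$ elsewhere. The law of the last term depends only on the Gram matrix of the projections of the $P_ax$ onto the fixed space of $P_l$. This matrix has entries

$$\tfrac12\langle x,P_a(I+P_l)P_bx\rangle .$$

A product of two or three different matrices among $P_1,\dots,P_5$ is skew-symmetric and contributes nothing. Every other product that occurs reduces to one of $\pm P_0,\dots,\pm P_5$, by the relations $P_a^2=I$ and anticommutation alone. So the Gram matrix is a linear function of $\Pi(x)$, with coefficients determined by these relations.

It follows that $\Pi(S_n)$ is a Markov chain. The $P'_l$ satisfy the same relations, so the chain $\Pi'(S'_n)$ has the same transition law. In particular $\{|S_n|^2\}$ and $\{|S'_n|^2\}$ have the same law.

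Suppose the kernels were isomorphic. Then an orthogonal map $O$ would carry the law of $\xi$ to that of $\xi'$. The five spheres are the connected components of the support, and their masses are distinct. Hence $OP_lO^{-1}=-P_l$ for $l=1,\dots,5$. This contradicts (5.2). □

## 6. Extensions

For particular kernels, high multiplicity need not be an obstacle.

**Proposition 6.1.** *In Theorem 1, condition (1.4) may be replaced by the following: for each $k$, the gradients of the polynomials $f_p$ in (4.1) span $H$ at some point. This holds whenever each $\phi_j$ takes finitely many values.*

*Proof.* Condition (1.4) was used only through Theorem 4. Define $\mathscr P$ as in the proof of that theorem. It is closed under $\Gamma$, so it is a matching for $H$ regarded as a single block. The gradients of the $f_p$ span $H$ at almost every point. The case $k=1$ of Lemma 3.1 therefore gives an isometry $R$ with $u=u'\circ R$ for all $(u,u')\in\mathscr P$. It preserves each $|x_j|^2$, so it is a block isometry. The proof now ends as in Sect. 4.

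If $\eta$ takes the values $\eta_1,\dots,\eta_L$ with positive probabilities $w_l$, then

$$\nabla f_p(b)=p\sum_lw_l\langle b,\eta_l\rangle^{p-1}\eta_l .$$

Choose $b$ so that the numbers $\langle b,\eta_l\rangle$ are distinct. By the Vandermonde determinant the span of these gradients contains every $\eta_l$. The $\eta_l$ span $H$, because the covariance of $\eta$ is non-singular. □

Two questions remain open. I do not know whether (1.5) can be omitted from Theorem 1. Also, Theorem 3 shows that the bound three is best possible for $U$-statistics, but it does not classify the spectra as Corollary 1 does for von Mises statistics.

## 7. Examples

7.1. The Cramér–von Mises kernel has the simple eigenvalues $(j\pi)^{-2}$, with cosines as eigenfunctions. The Anderson–Darling kernel, considered in [5, Sect. 8.5], has the simple eigenvalues $1/(j(j+1))$, with Legendre polynomials as eigenfunctions. Watson's kernel has the double eigenvalues $(2\pi j)^{-2}$, with sines and cosines. In all three cases the eigenfunctions are bounded and Theorem 1 applies. Under the null hypothesis, each of these sequences of statistics is singular to that of every non-isomorphic kernel, including those with the same process (1.3).

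7.2. The $\chi^2$-kernel for $L$ cells of positive probabilities $p_1,\dots,p_L$ (see [5, Sect. 8.4]) has the single eigenvalue $1$, of multiplicity $L-1$. The law of (1.3) depends only on $L$. Two such kernels are isomorphic only if their cell probabilities agree up to order, since $h(X_a,X_b)\ne-1$ exactly when $X_a$ and $X_b$ lie in the same cell. By Proposition 6.1, whatever the value of $L$, cell probabilities that do not agree up to order give mutually singular sequences of statistics.

## References

1. Arcones, M.A., Giné, E.: On the law of the iterated logarithm for canonical $U$-statistics and processes. Stochastic Process. Appl. **58**, 217–245 (1995)
2. Benjamini, I., Kesten, H.: Distinguishing sceneries by observing the scenery along a random walk path. J. Anal. Math. **69**, 97–135 (1996)
3. Borgs, C., Chayes, J., Lovász, L.: Moments of two-variable functions and the uniqueness of graph limits. Geom. Funct. Anal. **19**, 1597–1619 (2010)
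4. Cai, L., Hu, Q., Li, W.: Asymptotic anytime-valid inference for $U$-statistics. arXiv:2605.14692 (2026)
5. Dehling, H., Denker, M., Philipp, W.: Invariance principles for von Mises and $U$-statistics. Z. Wahrscheinlichkeitstheorie verw. Gebiete **67**, 139–167 (1984)
6. Ferus, D., Karcher, H., Münzner, H.-F.: Cliffordalgebren und neue isoparametrische Hyperflächen. Math. Z. **177**, 479–502 (1981)
7. Gross, R.: Brownian motion can feel the shape of a drum. arXiv:2011.14153
8. Kwaśnicki, M.: Random walks are determined by their trace on the positive half-line. arXiv:1902.08481
9. Mendes, R.A.E., Radeschi, M.: Laplacian algebras, manifold submetries, and the inverse invariant theory problem. Geom. Funct. Anal. **30**, 536–573 (2020)
10. Vershik, A.M.: Classification of measurable functions of several variables and invariantly distributed random matrices. Funct. Anal. Appl. **36**, 93–105 (2002)
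11. Wang, Q.-M.: Isoparametric functions on Riemannian manifolds I. Math. Ann. **277**, 639–646 (1987)
12. Yor, M.: Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$. Séminaire de Probabilités XIII, Lecture Notes in Math. **721**, 427–440. Berlin-Heidelberg-New York: Springer 1979
13. Larsen, M.J.: Can one hear the shape of a random walk? arXiv:2412.19762
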